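# ON THE RATES OF CONVERGENCE THAT THE BLOCK-LANCZOS METHOD CAN ATTAIN SIMULTANEOUSLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Y. Saad for the block-Lanczos method concern one eigenvector at a time. It is shown how far they can be improved when several eigenvectors are followed in the same run. For a multiple eigenvalue, a product of principal angles taken at steps $n_1\ge\cdots\ge n_k$ is bounded through one polynomial of degree less than $n_1+\cdots+n_k$. The bound holds for every starting block that projects onto the whole eigenspace. For every symmetric matrix whose other eigenvalues are simple, some block attains it up to a factor depending only on $k$ and the smallest relative gap.

The attainable rates are then found exactly for positive compact operators whose eigenvalues behave like $cj^{-\alpha}$, with a power remainder and with gaps that are eventually at least a power of $1/j$. Let the slowest rate be normalized to 1. The copies of one eigenvalue can converge at rates $\rho_1\ge\cdots\ge\rho_m\ge0$ if and only if $\sum\rho_l^{1/\alpha}\le1$. If all the eigenvalues are simple, their rates can be any sequence in $[0,1]$ as soon as the block has two vectors, whereas a single vector allows only constant sequences.

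## 1. Introduction

Let $A$ be a selfadjoint operator and $U_0=(x_1,\dots,x_r)$ a block of independent vectors. The block-Lanczos method computes the Ritz values and vectors of $A$ on the subspace $E_n$ spanned by $U_0,AU_0,\dots,A^{n-1}U_0$. The case $r=1$ is the Lanczos method. We assume exact arithmetic throughout.

Following Kaniel [6] and Underwood [16], Saad [13] gave a priori bounds for both methods. He worked with a compact operator, so that $n$ can tend to infinity, and started from the angle $\theta(\phi_i,E_n)$ between an eigenvector and $E_n$. Li [10] studied the sharpness of the single vector bounds. Li and Zhang [11] and Zhou, Argentati, Knyazev and Neymeyr [17] extended the block bounds to all the principal angles of a cluster. These block bounds are obtained by applying a scalar polynomial of degree less than $n$ to vectors of $E_1$. For Gaussian starting blocks, other methods give estimates of the largest angle of a cluster [3], [7].

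Saad shows that his block bound is optimal for $\phi_1$ by an example in which the second starting vector is $\phi_2$ [13, §3.2, Remark 2]. One eigenvector is thus as slow as possible while the other is known exactly. Is this an accident of the example, or must slow convergence of one eigenvector be offset by fast convergence of another?

The answer depends on whether the eigenvalues are equal. Suppose that $\lambda_j\sim cj^{-\alpha}$, with the regularity conditions (2.1) and (2.2) below, and write the angles belonging to an eigenvalue $\lambda$ as

$$\sin\theta(n)=\Big(\frac{(\rho+o(1))\,\kappa}{\lambda\,n^{\alpha}}\Big)^{n}.$$

The constant $\kappa$ is explicit, and the worst case is $\rho=1$.

- For the copies of a multiple eigenvalue, the attainable rates are exactly those with $\sum\rho_l^{1/\alpha}\le1$. In particular, if one copy has rate 1, all the others have rate 0.
- If all the eigenvalues are simple and $r\ge2$, every sequence of rates in $[0,1]$ is attained.

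Prescribed convergence has been studied before. Scott [14] constructed starting vectors that delay the Lanczos method, and [4], [8] construct nonsymmetric matrices with prescribed behavior of GMRES, block GMRES and block Arnoldi. Here the operator is selfadjoint and given, and only the starting block is chosen.

Section 2 treats a single vector. It uses known techniques and fixes the scale on which rates are measured. Multiple eigenvalues are studied in §3 and distinct eigenvalues in §4.

## 2. The Lanczos method, one rate for all eigenvectors

**2.1. Notation.** Except in §§3.1 and 3.2, $A$ is a compact selfadjoint operator on a real Hilbert space of infinite dimension. It has an orthonormal basis of eigenvectors $\phi_j$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. The orthogonal projection on $E_n$ is $\pi_n$, and $K_n(x)$ is the span of $x,Ax,\dots,A^{n-1}x$. We do not require that $\dim E_n=rn$.

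For an eigenvalue $\lambda$, let $M$ be its eigenspace, $m=\dim M$, and $P$ the orthogonal projection on $M$. The principal angles between $M$ and $E_n$ are
$$\theta_1(n)\ge\cdots\ge\theta_m(n).$$
Their sines are the singular values of $(I-\pi_n)|_M$. We call $U_0$ *admissible* for $\lambda$ if $PE_1=M$. Otherwise $\theta_1(n)=\pi/2$ for all $n$.

Some results use one or both of the following conditions, in which $c,\alpha,C_0>0$ and $0<\varepsilon<1$:

$$\lambda_j=cj^{-\alpha}\big(1+O(j^{-\varepsilon})\big),\tag{2.1}$$

$$\lambda_j-\lambda_{j+1}\ge j^{-C_0}\quad\text{for all large } j.\tag{2.2}$$

Condition (2.1) is Weyl's law with a remainder. When it holds we set

$$g=\frac{\Gamma(1/\alpha+1/2)}{\sqrt\pi\,\Gamma(1/\alpha+1)},\qquad \kappa=\frac c4\Big(\frac eg\Big)^{\alpha}.$$

The *rate* of a sequence of angles $\theta(n)$ belonging to $\lambda$ is

$$\rho=\lim_{n\to\infty}\frac{\lambda n^\alpha}{\kappa}\,\big(\sin\theta(n)\big)^{1/n}.$$

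The lower and upper rates $\underline\rho,\overline\rho$ are the corresponding lim inf and lim sup. A smaller rate means faster convergence.

**2.2. Angles and eigenelements.** By the next lemma, our asymptotic results on angles also describe the errors of the computed eigenelements. Results of this kind are known for Galerkin methods [1], and the estimate of $u''$ in the proof is that of [13, Theorem 3].

**LEMMA 1.** *Let $U_0$ be admissible for $\lambda$. Then exactly $m$ Ritz values tend to $\lambda$, and their errors are $(\lambda+o(1))\sin^2\theta_l(n)$, $l=1,\dots,m$. The sines of the angles between $M$ and the associated Ritz subspace $M_n$ are $(1+o(1))\sin\theta_l(n)$.*

*Proof.* Restrict $A$ to the closure of $\bigcup E_n$, which is invariant and contains $M$. By compactness $\eta_n=\|(I-\pi_n)A\|\to0$, so $\pi_nA\pi_n\to A$ in norm. Hence $m$ Ritz values tend to $\lambda$ and the others stay away from it.

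For $\phi\in M$ put $u=\pi_n\phi$ and $w=\phi-u$. Then
$$((\lambda-A)u,u)=((\lambda-A)w,w)=(\lambda+O(\eta_n))\|w\|^2,\qquad \pi_n(\lambda-A)u=\pi_nAw .$$
Write $u=u'+u''$ with $u'\in M_n$ and $u''\perp M_n$. The second identity shows that $\pi_n(\lambda-A)u''$, and therefore $u''$, has norm $O(\eta_n\|w\|)$. Uniformly in $\phi$, it follows that
$$((\lambda-A)u',u')=(\lambda+o(1))\|w\|^2,\qquad \|\phi-u'\|=(1+o(1))\|w\|,$$
and $\|u'\|=(1+o(1))\|\phi\|$. Both assertions now follow from the minimax principle. ∎

**2.3. The common rate.**

**THEOREM 1.** *Let the unit vector $x$ have nonzero components in infinitely many eigenspaces, and let $\beta_n$ be the minimum of $\|p(A)x\|$ over monic polynomials of degree $n$. For each eigenvalue $\lambda$ with $Px\ne0$,*
$$\sin\theta(Px,K_n(x))=\beta_n\lambda^{-n}e^{o(n)}.\tag{2.3}$$
*Suppose in addition that the eigenvalues are simple and satisfy (2.1) and (2.2), and that $|(x,\phi_j)|\ge C^{-1}j^{-C}$ for some $C>0$ and all $j$. Then $\beta_n^{1/n}\sim\kappa n^{-\alpha}$, so every eigenvector has rate 1.*

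The second part depends on a lemma which will also be needed in §3. The measure in its proof solves a constrained equilibrium problem of the type that Kuijlaars [9] applied to the Lanczos method. Writing it as an average of arcsine measures is a device of Buyarov and Rakhmanov [2].

**LEMMA 2.** *Assume (2.1) and fix $B>\alpha$. Put $\tau=n^{-B}$ and $I_n=[0,\lambda_{\lfloor gn\rfloor+1}]$. There is a set $S_n$ of $n$ indices, containing every $j\le gn$ and no $j>n^{1+2/\alpha}+1$, such that*
$$H_n(z)=\prod_{j\in S_n}\max(|z-\lambda_j|,\tau)$$
*satisfies, uniformly in the complex number $z$,*
$$H_n(z)\ge(\kappa n^{-\alpha})^ne^{-o(n)}\quad\text{if }|z|\le\lambda_1,\tag{2.4}$$
$$H_n(z)\le(\kappa n^{-\alpha})^ne^{o(n)}\quad\text{if }\operatorname{dist}(z,I_n)\le\tau.\tag{2.5}$$

*Proof of Lemma 2.* Let $d\omega=du/(\pi\sqrt{u(1-u)})$ on $[0,1]$. Then $\int u^{1/\alpha}d\omega=g<1$, and an interval of length $t$ has measure at most $\sqrt t$. Also
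$$\int\log|z-u|\,d\omega(u)=\log\tfrac14+h(z),$$
where $h$ is continuous, nonnegative, and zero on $[0,1]$.

*1. The measure.* Put $a_t=c(gt)^{-\alpha}$. Let $\nu$ be the image of $dt\,d\omega(u)$, $0<t<n$, under the map $(t,u)\mapsto a_tu$. It has mass $n$, and
$$V(z):=\int\log|z-x|\,d\nu(x)=n\log(\kappa n^{-\alpha})+\int_0^nh(z/a_t)\,dt .$$
The last integral is nonnegative. It is $o(n)$ when $\operatorname{dist}(z,I_n)\le\tau$, because $a_t\ge a_n\sim\lambda_{\lfloor gn\rfloor+1}$ and $\tau=o(a_n)$. So it suffices to choose $S_n$ with $\log H_n=V+o(n)$ on $|z|\le\lambda_1$.

*2. The indices.* Let $G(0)=0$ and, for $y>0$,
$$G(y)=\nu\big((cy^{-\alpha},\infty)\big)=\int\min\big(n,\;yu^{1/\alpha}/g\big)\,d\omega(u).$$
This function is concave, increases to $n$, and equals $y$ for $y\le gn$. Hence $G'(y)\le\min(1,n/y)$. Moreover $n-G(y)\le n(gn/y)^{\alpha/2}$, which is less than 1 for $y\ge n^{1+2/\alpha}$.

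Let $S_n$ consist of the $j$ with $\lceil G(j)\rceil>\lceil G(j-1)\rceil$. It has $\lceil G(j)\rceil$ elements in $[1,j]$, and so has the stated size and range.

*3. The comparison.* Put $D(x)=\#\{j\in S_n:\lambda_j>x\}-\nu((x,\infty))$. By (2.1), the number of eigenvalues exceeding $cy^{-\alpha}$ is $y+O(1+y^{1-\varepsilon})$. The bound on $G'$ then gives $D(x)=O(n^{1-\varepsilon})$ uniformly. For $x\ge\lambda_1$ we also have $|D(x)|\le(c/x)^{1/\alpha}$.

Let $f(x)=\log\max(|z-x|,\tau)$. Its variation on $[0,2\lambda_1]$ is $O(\log n)$, and $|f'(x)|\le2/x$ beyond this interval. Therefore
$$\log H_n(z)-\int f\,d\nu=\int_0^\infty f'(x)D(x)\,dx=O(n^{1-\varepsilon}\log n).$$
Finally,
$$0\le\int f\,d\nu-V(z)=\int_0^\tau\nu\{x:|z-x|<t\}\,\frac{dt}t=O\big(n\sqrt{\tau/a_n}\big)=o(n).\qquad∎$$

*Proof of Theorem 1.* Restrict $A$ to the closure of $\bigcup K_n(x)$, so that $\eta_n=\|(I-\pi_n)A\|\to0$. Let $v_n$ be the Lanczos vectors and $b_{n+1}=(Av_n,v_{n+1})>0$. Then $\beta_n=b_2\cdots b_{n+1}$.

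Put $\phi=Px/\|Px\|$, $u_n=(\phi,v_n)$ and $w_n=(I-\pi_n)\phi$. We have $w_n\ne0$, since a nonzero polynomial has finitely many zeros. Applying $I-\pi_n$ to $A\phi=\lambda\phi$ gives
$$\|\lambda w_n-b_{n+1}u_nv_{n+1}\|\le\eta_n\|w_n\|.$$
Hence $\lambda\|w_n\|\sim b_{n+1}|u_n|\sim\lambda|u_{n+1}|$. Thus $\|w_n\|/\|w_{n-1}\|\sim b_{n+1}/\lambda$, which implies (2.3).

For the second part let $p_n(z)=\prod_{j\in S_n}(z-\lambda_j)$. It vanishes at the eigenvalues outside $I_n$, so (2.5) gives $\beta_n\le(\kappa n^{-\alpha})^ne^{o(n)}$.

By (2.2) we may take $B$ so large that the zeros of $p_n$ are at least $\tau$ apart. Then $|p_n'(\lambda_j)|\ge H_n(\lambda_j)$ for $j\in S_n$. Every monic $p$ of degree $n-1$ satisfies $\sum_{j\in S_n}p(\lambda_j)/p_n'(\lambda_j)=1$. By (2.4), some $j\in S_n$ therefore has $|p(\lambda_j)|\ge(\kappa n^{-\alpha})^ne^{-o(n)}$. Since $|(x,\phi_j)|\ge n^{-O(1)}$, the same lower bound holds for $\beta_{n-1}$. ∎

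*Remark.* The number $\beta_n$ does not depend on $\lambda$. With a single vector, all the eigenvectors that are approximated thus have the same lower rate and the same upper rate.

## 3. The block-Lanczos method, copies of a multiple eigenvalue

**3.1. The basic inequality.** In this subsection $A$ is any bounded selfadjoint operator with an orthonormal basis of eigenvectors, for instance a symmetric matrix. The eigenvalue $\lambda$ has finite multiplicity $m$ and may lie anywhere in the spectrum.

Let $q$ be a polynomial, and $J$ a set of $s\ge1$ indices with $\lambda_j\ne\lambda$ for all $j\in J$. Put
$$q_J=\frac1{2\pi i}\oint\frac{(z-\lambda)^{s-1}q(z)}{\prod_{j\in J}(z-\lambda_j)}\,dz,\tag{3.1}$$
where the contour surrounds the spectrum. This is the divided difference of $(z-\lambda)^{s-1}q$ at the points $\lambda_j$, $j\in J$. Define
$$|q|_k=\sup_{1\le\#J\le k}|q_J|,\qquad \Gamma_k=\Big(\prod_{l=1}^k\sec^2\theta_l(1)-1\Big)^{1/2}.$$

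**THEOREM 2.** *Let $U_0$ be admissible for $\lambda$, let $1\le k\le m$, and let $n_1,\dots,n_k$ be positive integers with sum $N$. Then every polynomial $q$ of degree less than $N$ with $q(\lambda)=1$ satisfies*
$$\prod_{l=1}^k\sin\theta_l(n_l)\le\Gamma_k\,|q|_k.\tag{3.2}$$

For $k=1$ the right side is $\tan\theta_1(1)\sup_{\lambda_j\ne\lambda}|q(\lambda_j)|$, which is the classical estimate. For $k>1$ the degree of $q$ may exceed the number of steps performed.

*Proof.* We may assume that the left side is not zero.

*1. Choice of vectors.* The adjoint of $(I-\pi_n)|_M$ is the restriction of $P$ to $E_n^\perp$. So $E_{n_l}^\perp$ contains a subspace of dimension $l$ on which $\|Py\|\ge\sin\theta_l(n_l)\|y\|$. For $l=1,\dots,k$ in turn, choose a unit vector $y_l$ in this subspace with $Py_l$ orthogonal to $Py_1,\dots,Py_{l-1}$. This is possible because only $l-1$ linear conditions are imposed. Then
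$$Py_l=\sigma_l\psi_l,\qquad\sigma_l\ge\sin\theta_l(n_l),$$
with $\psi_1,\dots,\psi_k$ orthonormal. We take the $\psi_l$ as members of the eigenbasis.

The right inverse of $P|_{E_1}$ that gives solutions of minimal norm has singular values $\sec\theta_l(1)$. Let $\hat x_l\in E_1$ be the image of $\psi_l$ under it. Then $P\hat x_l=\psi_l$, and the Gram determinant of $\hat x_1,\dots,\hat x_k$ is at most $1+\Gamma_k^2$.

*2. A determinant.* Let $R(z)$ be the $k\times k$ matrix with entries
$$R_{lh}(z)=\sum_j\frac{(y_l,\phi_j)(\hat x_h,\phi_j)}{z-\lambda_j}=\sum_{t\ge0}\frac{(y_l,A^t\hat x_h)}{z^{t+1}},\qquad|z|>\|A\|.$$
Since $y_l\perp E_{n_l}$, row $l$ is $O(z^{-n_l-1})$ at infinity. Hence $\det R(z)=O(z^{-N-k})$. The polynomial $(z-\lambda)^{k-1}q(z)$ has degree at most $N+k-2$, so on a large circle
$$\oint(z-\lambda)^{k-1}q(z)\det R(z)\,dz=0.\tag{3.3}$$

For a set $T$ of $k$ indices, let $X_T$ and $Y_T$ be the corresponding minors of the coordinate matrices of $(\hat x_1,\dots,\hat x_k)$ and $(y_1,\dots,y_k)$. The Cauchy–Binet formula and Hadamard's inequality give
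$$\det R(z)=\sum_T\frac{X_TY_T}{\prod_{j\in T}(z-\lambda_j)},\qquad\sum_TX_T^2\le1+\Gamma_k^2,\qquad\sum_TY_T^2\le1 .$$
In particular the first series converges uniformly on the circle.

*3. Conclusion.* Insert this series in (3.3) and divide by $2\pi i$. There are three kinds of terms.

- The set $T_0$ that indexes $\psi_1,\dots,\psi_k$ has $X_{T_0}=1$ and contributes $q(\lambda)\sigma_1\cdots\sigma_k$.
- Any other set that indexes only vectors of $M$ has $X_T=0$.
- Any remaining set contributes $X_TY_Tq_J$, where $J=\{j\in T:\lambda_j\ne\lambda\}$.

Therefore $\sigma_1\cdots\sigma_k\le|q|_k\sum_{T\ne T_0}|X_TY_T|\le|q|_k\Gamma_k$, by the Cauchy–Schwarz inequality. ∎

**3.2. A lower bound for each matrix.** Now let $A$ be a symmetric matrix, not a multiple of the identity, whose eigenvalues other than $\lambda$ are simple. Let $\delta$ be the smallest distance between distinct eigenvalues divided by the largest. Put
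$$t_N=\min_{\deg q<N,\ q(\lambda)=1}\ \max_{\lambda_j\ne\lambda}|q(\lambda_j)|.$$
This is the best factor that the classical argument gives for $N$ steps with a single vector.

**THEOREM 3.** *Let $1\le k\le m$ and $n_1\ge\cdots\ge n_k\ge1$, with sum $N$. Every admissible block satisfies*
$$\prod_{l=1}^k\sin\theta_l(n_l)\le k\,\delta^{1-k}\,\Gamma_k\,t_N.\tag{3.4}$$
*There is an admissible block of size $m$, with $\Gamma_k<2$, for which*
$$\prod_{l=1}^k\sin\theta_l(n_l)\ge2^{-k/2}\delta^{10k}\,t_N.\tag{3.5}$$

We shall use the following theorem on the chairman assignment problem.

**LEMMA 3** (Tijdeman [15]). *Given nonnegative $w_1,\dots,w_k$ with sum 1, the positive integers can be divided into classes $J_1,\dots,J_k$ so that $|\#(J_h\cap[1,j])-w_hj|<1$ for all $h$ and $j$.*

*Proof of Theorem 3.* The integral (3.1) is a sum of $s$ residues, each of modulus at most $\delta^{1-s}\max_{\lambda_j\ne\lambda}|q(\lambda_j)|$. So (3.4) follows from (3.2).

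For (3.5) we may assume $t_N>0$, and scale $A$ so that its spectrum spans an interval of length 1. There are at least $N$ eigenvalues other than $\lambda$, whence $N\delta\le1$.

For a finite set $S$ and $s\in S$, let $\ell^S_s$ be the Lagrange polynomial that is 1 at $s$ and 0 on the rest of $S$. The functional $q\mapsto q(\lambda)$ has norm $1/t_N$ on the polynomials of degree less than $N$, normed by their maximum on the other eigenvalues. By linear programming duality it has a representation of that norm using at most $N$ points. Thus some set $S$ of $N$ eigenvalues other than $\lambda$ satisfies
$$\sum_{s\in S}|\ell_s^S(\lambda)|=1/t_N.$$

Number $S$ increasingly and apply Lemma 3 with $w_h=n_h/N$. This divides $S$ into sets $S^h$ of $n_h$ points. Let $\psi_1,\dots,\psi_m$ be an orthonormal basis of $M$, and take
$$x_h=\psi_h+N^{-1/2}\sum_{\lambda_j\in S^h}\phi_j\quad(h\le k),\qquad x_h=\psi_h\quad(h>k).$$
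These vectors generate mutually orthogonal Krylov subspaces. The principal angles at step $n$ are therefore the angles $\theta(\psi_h,K_n(x_h))$, arranged in decreasing order. Also $\Gamma_k^2=\prod(1+n_h/N)-1\le e-1$.

Fix $h\le k$ and $1\le n\le n_h$. A second application of Lemma 3 gives a set $S'\subset S^h$ of $n$ points whose counting function differs by at most 2 from $n/N$ times that of $S$. Put $L=\log(1/\delta)$ and, for $s\in S'$,
$$f(x)=\log\max(|x-\lambda|,\delta)-\log\max(|x-s|,\delta).$$
The variation of $f$ on the spectral interval is at most $4L$, and $0\le f(s)\le L$. Moreover $\log|\ell^S_s(\lambda)|=\sum_{x\in S}f(x)-f(s)$, and likewise for $S'$. Summation by parts yields
$$\log|\ell_s^{S'}(\lambda)|\le\sum_{x\in S'}f(x)\le\frac nN\sum_{x\in S}f(x)+8L\le\frac nN\log\frac1{t_N}+9L .$$

If $\deg q<n$ and $q(\lambda)=1$, interpolation on $S'$ now gives
$$1\le\sqrt n\,\delta^{-9}t_N^{-n/N}\Big(\sum_{s\in S'}q(s)^2\Big)^{1/2}.$$
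Consequently
$$\tan\theta(\psi_h,K_n(x_h))\ge(nN)^{-1/2}\delta^9t_N^{n/N}\ge\delta^{10}t_N^{n/N}.$$
The last number is at most 1, so the sine is at least $2^{-1/2}$ times it. With $n=n_l$, this applies to each $h\le l$. Hence $\sin\theta_l(n_l)\ge2^{-1/2}\delta^{10}t_N^{n_l/N}$, and multiplying over $l$ gives (3.5). ∎

**3.3. The attainable rates.** We return to the compact operator of §2.1.

**THEOREM 4.** *Assume (2.1). Let $\lambda$ have multiplicity $m$, and let $r\ge m$.*

*(a) For every admissible block, the lower and upper rates of $\theta_1(n),\dots,\theta_m(n)$ satisfy*
$$\sum_{l=1}^m\underline\rho_l^{\,1/\alpha}\le1,\qquad\overline\rho_l\le l^{-\alpha}\quad(l=1,\dots,m).$$

*(b) Assume also (2.2). If $\rho_1\ge\cdots\ge\rho_m\ge0$ and $\sum\rho_l^{1/\alpha}\le1$, there is an admissible block of size $r$ for which $\theta_l(n)$ has rate $\rho_l$ for every $l$.*

*Proof of (a).* Let $J_0$ be the set of indices with $\lambda_j=\lambda$. For large $N$ it is contained in the set $S_N$ of Lemma 2. Take
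$$q(z)=\prod_{j\in S_N\setminus J_0}\frac{z-\lambda_j}{\lambda-\lambda_j},$$
which has degree $N-m<N$. For $j\notin J_0$, the numbers $\log|\lambda-\lambda_j|$ are bounded and tend to $\log\lambda$. The denominator of $q$ therefore has modulus $\lambda^Ne^{o(N)}$.

In (3.1), the factors with $j\in J\cap S_N$ cancel, and the remaining poles lie in $I_N$. We may thus integrate along the curve $\operatorname{dist}(z,I_N)=\tau$, where $\tau=N^{-B}$. On this curve, for $\#J\le k$,
$$\frac{\prod_{j\in S_N\setminus(J_0\cup J)}|z-\lambda_j|}{\prod_{j\in J\setminus S_N}|z-\lambda_j|}\le\tau^{-m-k}H_N(z).$$
From (2.5) and Theorem 2 we obtain, whenever $n_1+\cdots+n_k=N$,
$$\prod_{l=1}^k\sin\theta_l(n_l)\le\Big(\frac{\kappa}{\lambda N^\alpha}\Big)^Ne^{o(N)}.\tag{3.6}$$

First take every $n_l$ equal to $n$. The left side is at least $\sin^k\theta_k(n)$ and $N=kn$, so $\overline\rho_k\le k^{-\alpha}$.

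Next let $k$ be the number of positive lower rates, which we may assume is not zero. Put $\sigma=\sum\underline\rho_l^{1/\alpha}$, and let $N\to\infty$ with $n_l/N\to\underline\rho_l^{1/\alpha}/\sigma$. Then
$$\sin\theta_l(n_l)\ge\Big(\frac{(\underline\rho_l-o(1))\kappa}{\lambda n_l^\alpha}\Big)^{n_l}=\Big(\frac{(\sigma^\alpha-o(1))\kappa}{\lambda N^\alpha}\Big)^{n_l}.$$
Multiplying over $l$ and comparing with (3.6) gives $\sigma\le1$.

*Proof of (b).* Put $w_l=\rho_l^{1/\alpha}$. Choose $j_0\ge r$ so that the eigenvalues $\lambda_j$, $j>j_0$, are simple and less than $\lambda$. Apply Lemma 3, with an extra class of weight $1-\sum w_l$. We obtain disjoint sets $J_l$ of indices greater than $j_0$, with $\#(J_l\cap[1,j])=w_lj+O(1)$, and with $J_l$ empty if $w_l=0$.

With an orthonormal basis $\psi_1,\dots,\psi_m$ of $M$, take
$$x_l=\psi_l+\sum_{j\in J_l}j^{-1}\phi_j,\qquad l=1,\dots,m.$$
Complete the block with $r-m$ eigenvectors $\phi_j\perp M$, $j\le j_0$. The Krylov subspaces are again mutually orthogonal, so the principal angles are the angles $\theta(\psi_l,K_n(x_l))$, rearranged.

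If $w_l=0$, the angle of $\psi_l$ is zero. Otherwise the $t$th element of $J_l$ is $t/w_l+O(1)$. The restriction of $A$ to the invariant subspace generated by $x_l$ then has simple eigenvalues. It satisfies (2.2), and it satisfies (2.1) with $cw_l^\alpha$ in place of $c$. By Theorem 1 the angle of $\psi_l$ has rate $w_l^\alpha=\rho_l$. ∎

*Remarks.*

1. Under (2.1) and (2.2), consider any bound of the form $C\sup_{j>j_0}|p(\lambda_j)|$, where $C$ and $j_0$ are fixed, $\deg p<n$ and $p(\lambda)=1$. Theorem 1, applied to $\psi_1+\sum_{j>j_0}\phi_j/j$ with $j_0$ large, shows that it cannot give a rate below 1. For the $l$th angle, part (a) improves on every such bound by a factor $l^{-\alpha n}e^{o(n)}$. By part (b), the constant $l^{-\alpha}$ cannot be lowered.

2. The extremal blocks divide the spectrum among the copies of $\lambda$, copy $l$ receiving the fraction $\rho_l^{1/\alpha}$. The periodic starting vectors of [13, §4.2] span subspaces of this kind, with equal fractions. Part (a) shows that coupling the starting vectors produces no further rates.

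## 4. The block-Lanczos method, distinct eigenvalues

**4.1. Prescribed rates.** In this section all the eigenvalues are simple. We fix a vector $x$ with $(x,\phi_j)\ne0$ for all $j$, and write
$$K_n=K_n(x),\qquad e_i(n)=\tan\theta(\phi_i,K_n).$$
Each sequence $e_i(n)$ is positive and decreases to zero. The next theorem needs no assumption on the decay of the eigenvalues.

**THEOREM 5.** *Let $r\ge2$, and let $s_1,s_2,\dots$ be any numbers in $[0,1]$. There is a block $U_0=(x,x_2,\dots,x_r)$, with $\dim E_n=rn$ for all $n$, that has the following properties. If $s_i>0$, then for some constant $C_i$ and all large $n$,*
$$C_i^{-\sqrt n}\,s_i^n\,e_i\big(n+\lfloor r\sqrt n\rfloor\big)\le\tan\theta(\phi_i,E_n)\le C_i^{\sqrt n}\,s_i^n\,e_i(n).\tag{4.1}$$
*If $s_i=0$, then $(\tan\theta(\phi_i,E_n)/e_i(n))^{1/n}\to0$.*

**COROLLARY 1.** *Let the eigenvalues be simple and satisfy (2.1) and (2.2), and let $r\ge2$. A sequence of real numbers $(\rho_i)_{i\ge1}$ is the sequence of rates of $\theta(\phi_i,E_n)$ for some block of size $r$ if and only if $0\le\rho_i\le1$ for all $i$. For $r=1$ only constant sequences occur.*

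*Proof of Corollary 1.* A finite rate implies admissibility, so Theorem 4(a) with $m=1$ gives $\rho_i\le1$. Conversely, take $x=\sum\phi_j/j$ and $s_i=\rho_i$ in Theorem 5. By Theorem 1, both $e_i(n)$ and $e_i(n+\lfloor r\sqrt n\rfloor)$ equal $(\kappa/(\lambda_in^\alpha))^ne^{o(n)}$. The last assertion follows from (2.3). ∎

**4.2. Construction of the block.** We first show that block Krylov subspaces can follow the rational Krylov subspaces of Ruhe [12] as closely as desired, at all steps at once.

Let $\mu_{kh}$, for $k\ge1$ and $2\le h\le r$, be distinct real numbers outside the spectrum. We call them poles, and put
$$y_{kh}=(A-\mu_{kh})^{-1}x,\qquad F_n=K_n+\operatorname{span}\{y_{kh}:k\le n\}.$$
Let $q$ be the monic polynomial whose zeros are $d$ of the poles. By partial fractions, $K_n$ and the corresponding $d$ vectors $y_{kh}$ span $q(A)^{-1}K_{n+d}$. In particular $F_n$ has dimension $rn$ and contains no eigenvector. Since $q(A)^{-1}$ divides the $j$th coordinate by $q(\lambda_j)$,
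$$\frac{|q(\lambda_i)|}{\sup_{j\ne i}|q(\lambda_j)|}\le\frac{\tan\theta\big(\phi_i,\,q(A)^{-1}K_{n+d}\big)}{e_i(n+d)}\le\frac{|q(\lambda_i)|}{\inf_{j\ne i}|q(\lambda_j)|}.\tag{4.2}$$

**LEMMA 4.** *For any positive numbers $\delta_n$ there is a block $(x,x_2,\dots,x_r)$ such that, for every $n$, $\dim E_n=rn$ and the orthogonal projections on $E_n$ and $F_n$ differ in norm by at most $\delta_n$.*

*Proof of Lemma 4.* We take $x_h=\sum_k\epsilon_ky_{kh}$, with positive $\epsilon_k$ to be chosen. Let $x_h^{(n)}$ be the sum of the first $n$ terms. From $Ay_{kh}=\mu_{kh}y_{kh}+x$ we get
$$A^lx_h^{(n)}\equiv\sum_{k\le n}\epsilon_k\,\mu_{kh}^l\,y_{kh}\pmod{K_n},\qquad0\le l<n.$$
For each $h$ the Vandermonde matrix $(\mu_{kh}^l)$ is invertible. Hence the $rn$ vectors $A^lx$ and $A^lx_h^{(n)}$ form a basis of $F_n$.

Independence is an open condition, and a projection depends continuously on a basis of its range. So there is $\zeta_n\in(0,1]$, determined by $\epsilon_1,\dots,\epsilon_n$, such that the conclusion holds at step $n$ whenever $\|x_h-x_h^{(n)}\|\le\zeta_n$ for all $h$. It suffices to take $\epsilon_1=1$ and then, successively, $\epsilon_k\max_h\|y_{kh}\|\le2^{-k}\min_{n<k}\zeta_n$. ∎

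*Proof of Theorem 5.* Scale $A$ so that $\lambda_1=1$. Let $\gamma_i$ be the distance from $\lambda_i$ to the rest of the spectrum, and $W_i=(\lambda_i-\gamma_i/3,\lambda_i)$. Every pole will lie in one of these disjoint intervals, and so within distance 1 of every eigenvalue. For $j\ne i$, both $\operatorname{dist}(\lambda_j,W_i)$ and $\operatorname{dist}(\lambda_i,W_j)$ are at least $2\gamma_i/3$.

*1. Working poles.* Each integer $t\ge1$ satisfies $t\equiv2^{i-1}\pmod{2^i}$ for exactly one $i$. With this $i$, set
$$\mu_{t^2,2}=\begin{cases}\lambda_i-a_t\,s_i^{(t+2^i)^2-t^2}&\text{if }s_i>0,\\[2pt] \lambda_i-a_t\,e^{-t^3}&\text{if }s_i=0,\end{cases}$$
where the $a_t\in(\gamma_i/4,\gamma_i/3)$ are chosen to make these poles distinct.

Let $q_{i,n}$ be the monic polynomial whose zeros are the working poles in $W_i$ with $t^2\le n$. Its degree is at most $\sqrt n$. For fixed $i$ the exponents of $s_i$ telescope to $n+O(\sqrt n)$. Thus
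$$|q_{i,n}(\lambda_i)|=s_i^ne^{O(\sqrt n)}\ \text{ if }s_i>0,\qquad|q_{i,n}(\lambda_i)|^{1/n}\to0\ \text{ if }s_i=0.\tag{4.3}$$

*2. Idle poles.* The remaining poles are chosen in lexicographic order of $(k,h)$, so as to have almost no effect up to step $k^2$. If $F$ has finite dimension, $Q$ is the projection on $F^\perp$, and $y\notin F$, then
$$\operatorname{dist}^2(\phi_i,F+\operatorname{span}y)=\|Q\phi_i\|^2-(Q\phi_i,y)^2/\|Qy\|^2 .$$
The last term tends to zero when $y=\phi_j$ and $j\to\infty$. Moreover, the direction of $(A-\mu)^{-1}x$ tends to that of $\phi_j$ as $\mu\to\lambda_j$.

We can therefore place $\mu_{kh}$ in an interval $W_j$ containing no earlier idle pole, and distinct from the working poles, so that
$$\operatorname{dist}(\phi_i,F+\operatorname{span}y_{kh})\ge(1-2^{-k})\operatorname{dist}(\phi_i,F)\quad\text{for all }i,n\le k^2.\tag{4.4}$$
Here $F$ is spanned by $K_n$, the working vectors $y_{t^2,2}$ with $t^2\le n$, and all the earlier idle vectors. These are finitely many conditions.

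*3. Upper bound.* The space $F_n$ contains $q_{i,n}(A)^{-1}K_{n+d}$, where $d=\deg q_{i,n}$. By (4.2),
$$\tan\theta(\phi_i,F_n)\le(2\gamma_i/3)^{-\sqrt n}\,|q_{i,n}(\lambda_i)|\,e_i(n).\tag{4.5}$$

*4. Lower bound.* Let $n\ge i$. Let $F_n'$ be spanned by $K_n$, the working vectors with $t^2\le n$, and the idle vectors with $k<\sqrt n$. We obtain $F_n$ from $F_n'$ by adding, in order, the idle vectors with $\sqrt n\le k\le n$. Inequality (4.4) applies to each of them. Since $\prod_k(1-2^{-k})>1/4$,
$$\sin\theta(\phi_i,F_n)\ge4^{1-r}\sin\theta(\phi_i,F_n').\tag{4.6}$$

Now $F'_n=q(A)^{-1}K_{n+d}$, where $d\le r\sqrt n$ and $|q|\le1$ on the spectrum. The zeros of $q/q_{i,n}$ are at distance at least $2\gamma_i/3$ from $\lambda_i$, with the possible exception of one fixed idle pole in $W_i$. Hence (4.2) gives, for some $c_i>0$,
$$\tan\theta(\phi_i,F_n')\ge c_i\,(2\gamma_i/3)^{r\sqrt n}\,|q_{i,n}(\lambda_i)|\,e_i\big(n+\lfloor r\sqrt n\rfloor\big).\tag{4.7}$$

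*5. The block.* Apply Lemma 4 with $\delta_n=\frac12\min_{i\le n}\sin\theta(\phi_i,F_n)>0$. For $n\ge i$, the sines of $\theta(\phi_i,E_n)$ and $\theta(\phi_i,F_n)$ then agree within a factor 2. All the subspaces above contain $x$, so sines and tangents agree within a factor depending only on $i$. The theorem follows from (4.3) and (4.5)–(4.7). ∎

**4.3. Example.** Let $A$ have the eigenvalues $1,1,\frac14,\frac19,\frac1{16},\dots$, and let $r=2$. Then $\alpha=2$, $g=2/\pi$ and $\kappa=(\pi e/4)^2\simeq4.56$.

For the double eigenvalue, [13, Theorem 5] bounds both angles by a multiple of $(7+\sqrt{48})^{-n}$. The best scalar polynomials of degree less than $n$ improve this to $((\kappa+o(1))/n^2)^n$. By Theorem 4, the attainable pairs $\rho_1\ge\rho_2\ge0$ are exactly those with
$$\sqrt{\rho_1}+\sqrt{\rho_2}\le1 .$$
For every admissible block, the smaller angle is at most $((\kappa/4+o(1))/n^2)^n$. By Lemma 1, the bound on the error of the better Ritz value improves by a factor $16^{-n}e^{o(n)}$.

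If the second eigenvalue is changed to $0.99$, the constraint disappears. By Corollary 1, the first two eigenvectors can then have any pair of rates in $[0,1]^2$, including $(1,1)$.

## 5. Conclusion

For a multiple eigenvalue, the angles of one block run are jointly controlled by a polynomial problem whose degree is the sum of the step numbers. Theorems 3 and 4 show that this estimate cannot be substantially improved under their separation hypotheses. For simple eigenvalues satisfying (2.1) and (2.2), no inequality links the rates of different eigenvectors once $r\ge2$.

The blocks of Theorem 5 are very special. They limit what an a priori theory for all starting blocks can assert, and they do not describe a typical run. We have not tried to optimize the power of $\delta$ in (3.5). Nor have we determined the constraints that may link the copies of a multiple eigenvalue to the eigenvectors of other eigenvalues.
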